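# The Cost of Euclidean Stability in Proximal Decomposition Methods for Structured Convex Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract** The first pre-correction decomposition method of Huang and Liu accepts arbitrary positive definite regularization matrices, yet never increases the Euclidean distance to a primal-dual solution. We determine how much preconditioning is compatible with this property. Call a method $\Gamma$-stable if its output is at most $\Gamma$ times as far from each solution as its starting point. Let $\kappa^2$ be the condition number of the augmented Lagrangian metric defined by the constraint matrix $A$ and a penalty matrix $H$, and let $D$ bound the initial distance to a solution in that metric. For $A$ of full column rank, we give a $\Gamma$-stable method that reaches a primal-dual gap $\varepsilon\le D^2$ with $O((1+\kappa/\Gamma)D^2/\varepsilon)$ sub-problems. We prove a lower bound for all deterministic $\Gamma$-stable methods, whatever matrices they choose. The two bounds match, for small $\varepsilon$ and large dimension, when $A$ is invertible, $\|A\|\le1$, $H=hI$, and either $h\le1$ or $A=I$.

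**Keywords** Structured convex programming · Prediction-correction method · Fejér monotonicity · Preconditioning · Oracle complexity

**Mathematics Subject Classification** 90C25 · 90C60

## 1 Introduction

We study the separable convex program

$$\min\ f(x)+g(y)\quad\text{s.t.}\quad Ax=y,\tag{1.1}$$

in which $f$ and $g$ are closed proper convex functions and $A\in\mathbb R^{m\times n}$ has full column rank. Its primal-dual solutions are the saddle points $w=(x,y,\lambda)$ of

$$L(x,y,\lambda)=f(x)+g(y)+\langle\lambda,Ax-y\rangle .$$

Decomposition methods, such as that of Chen and Teboulle [2] and He's parallel splitting augmented Lagrangian method (PSALM) [3], treat $f$ and $g$ in separate sub-problems. A penalty matrix $H\succ0$ determines the metric

$$M=\operatorname{diag}(A^THA,\ H,\ H^{-1}),\qquad \kappa=\sqrt{\operatorname{cond}(M)}.$$

If the starting point is within $M$-distance $D$ of a solution, preconditioned alternating direction and primal-dual methods reach a gap $\varepsilon$ in $O(D^2/\varepsilon)$ iterations, independently of $\kappa$ [4, 5]. Anchored variants attain residuals of order $1/k$ [6, 7]. These methods control distances in a metric that depends on the preconditioner.

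Huang and Liu [1] separate the preconditioner from the metric. Their sub-problems contain freely varying matrices, while their correction step is Euclidean. Projective splitting [8] and nonlinear forward-backward splitting with projection correction [9] make a similar separation. It is natural to ask whether well-chosen matrices can then give both the Euclidean Fejér inequality and a complexity independent of $\kappa$.

They cannot. Under the assumptions of Theorem 3.3, the least number of sub-problems that a deterministic $\Gamma$-stable method needs is of exact order

$$\Big(1+\frac{\kappa}{\Gamma}\Big)\frac{D^2}{\varepsilon}.\tag{1.2}$$

These assumptions hold, for small $\varepsilon$ and large $n$, when $A$ is invertible, $\|A\|\le1$, $H=hI$, and either $h\le1$ or $A=I$. The first method of [1] has $\Gamma=1$. In the worst case its iterates therefore pay a factor $\kappa$ for a change in the units of the objective, or for a single small singular value of $A$, under every deterministic rule for choosing its matrices.

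The closest lower bounds known to us are those for bilinear saddle-point problems [10, 12] and for proximal oracles [11]. They impose no stability requirement, so they apply to the preconditioned methods above and cannot produce the term $\kappa/\Gamma$. Our lower bound uses a resisting oracle in the sense of [13]. It builds two indistinguishable problems such that accuracy on one contradicts stability on the other. Our upper bound uses smoothing [14, 15] and the small-gradient method of Lee, Park and Ryu [16].

Section 2 describes the model and the algorithm. Section 3 proves both bounds, Section 4 evaluates them in two settings, and Section 5 concludes.

We denote the set of saddle points by $\mathcal W^*$ and assume it is nonempty. The starting point is $w^0=0$. Any start with $Ax^0=y^0$ reduces to this one by translating $f$ and $g$ and adding linear terms.

**Notation** We write $\|\cdot\|$ for the Euclidean norm and $\|v\|_M^2=\langle v,Mv\rangle$. For a symmetric matrix, $\sigma_j$ is the $j$-th largest eigenvalue, and $\sigma_{\max},\sigma_{\min}$ are the extreme ones. The indicator function of a set $C$ is $\iota_C$.

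## 2 Motivation and Algorithm

With our sign convention, the PSALM predictor $\tilde w$ at $w=(x,y,\lambda)$ is

$$\begin{aligned}
\tilde x&=\arg\min_{x'}\{f(x')+\langle\lambda,Ax'\rangle+\tfrac12\|Ax'-y\|_H^2\},\\
\tilde y&=\arg\min_{y'}\{g(y')-\langle\lambda,y'\rangle+\tfrac12\|Ax-y'\|_H^2\},\\
\tilde\lambda&=\lambda+H(A\tilde x-\tilde y).
\end{aligned}\tag{2.1}$$

We call $\operatorname{Res}(w)=\|w-\tilde w\|_M$ the residual at $w$. The first method of [1] replaces $H$ by $H_k$, adds proximal terms with matrices $R_k,S_k$, and takes a direction step. By [1, (3.13)], it satisfies $\|w^{k+1}-w^*\|\le\|w^k-w^*\|$ for every $w^*\in\mathcal W^*$, however the matrices are chosen. We keep only a weak form of this property, and allow more general sub-problems.

**Definition 2.1** A *query* selects a closed proper strongly convex function $\psi$ and one of $f,g$. It returns the optimal value of $f+\psi$ (or $g+\psi$) and, if this value is finite, the minimizer. A *method* makes finitely many queries, each chosen deterministically from the earlier answers, and outputs a point $w$. It may know all data except $f$ and $g$. For $\Gamma\ge1$, the method is *$\Gamma$-stable* if, for all $f,g$,

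$$\|w-w^*\|\le\Gamma\|w^0-w^*\|\qquad\forall\,w^*\in\mathcal W^*.$$

Function evaluations are queries, with $\psi$ the indicator of a point.

For $w=(x,y,\lambda)$ and $v=(x',y',\lambda')$, put

$$\theta(w)=f(x)+g(y),\qquad b(w,v)=\langle\lambda',Ax-y\rangle-\langle\lambda,Ax'-y'\rangle,$$

$$\Delta(w,v)=L(x,y,\lambda')-L(x',y',\lambda)=\theta(w)-\theta(v)+b(w,v).$$

The Cauchy–Schwarz and saddle-point inequalities give

$$|b(w,v)|\le\sqrt2\,\|w\|_M\|v\|_M,\qquad \Delta(w^*,v)\le0\le\Delta(v,w^*),\tag{2.2}$$

the latter for $w^*\in\mathcal W^*$ and $v\in\operatorname{dom}\theta$.

Let $\mathcal P(D)$ be the class of problems that have a solution with $\|w^*\|_M\le D$. We measure accuracy by the restricted primal-dual gap

$$\operatorname{Gap}(w)=\sup\{\Delta(w,v):v\in\operatorname{dom}\theta,\ \|v\|_M\le2D\}.$$

The matrix $H$ only fixes the class and the measure of accuracy. A method need not use it in its sub-problems.

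We now describe the method that attains (1.2). Obtain $G$ from $M$ by raising all eigenvalues below $\Gamma^{-2}\sigma_{\max}(M)$ to that value, and put $K=\max\{1,\kappa/\Gamma\}$. Then $G$ is block diagonal and

$$M\preceq G\preceq K^2M,\qquad \operatorname{cond}(G)\le\Gamma^2.\tag{2.3}$$

For $\mu,\eta>0$ define

$$q_\mu(v)=\min_w\Big\{\theta(w)+b(w,v)+\frac\mu2\|w\|_G^2\Big\},\qquad \varphi_\mu=q_\mu-\theta,\qquad \hat\varphi_\mu=\varphi_\mu-\frac\eta2\|\cdot\|_M^2 .$$

Let $u_\mu(v)$ be the minimizer in the definition of $q_\mu(v)$. It is computed by two parallel queries with quadratic $\psi$.

**Algorithm 2.1**

Step 0: Given $0<\varepsilon\le D^2$, set $\delta=\varepsilon/14$, $\eta=\delta/D^2$ and $j=0$. Write $\mu_j=2^{-j}/\eta$.

Step 1: (*proximal step*) Apply the method of Lemma 3.1 below, in the $M$-inner product, to

$$-\hat\varphi_{\mu_j}=-q_{\mu_j}+\Big(\theta+\frac\eta2\|\cdot\|_M^2\Big),$$

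with $\ell=2/\mu_j$ and $k=\lceil(8c_02^j)^{1/2}\rceil$. Call the result $v^j$.

Step 2: If $\hat\varphi_{\mu_j}(v^j)\le2\delta$, go to Step 3. Otherwise, if $\mu_j\le\eta/K^2$, output $0$. Otherwise increase $j$ by one and return to Step 1.

Step 3: (*certification step*) Set $v=v^j$ if $j\ge1$, and $v=u_{\mu_0}(0)$ if $j=0$. Output $u_{\mu_j}(v)$ if $\varphi_{\mu_j}(v)\ge0$, and output $0$ otherwise.

**Remark 2.1**

i) Any convex combination of $w^0,\dots,w^k$ from the first method of [1] is the output of a $1$-stable method with $2k$ queries. This remains true when the matrices and the relaxation factor in $(0,2)$ are chosen from the whole history.

ii) The same holds for the second method of [1] once the term $\|\lambda^k-\tilde\lambda^k\|_{T_k}^2$ is removed from the numerator of its step length. Adding (3.22) and (3.23) of [1] gives the contraction inequality for that numerator. We make no claim about the step as printed.

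## 3 Complexity Analysis

**Lemma 3.1** ([16]) There is an absolute constant $c_0$ with the following property. On a Euclidean space, let $\phi=\phi_1+\phi_2$ have a minimizer $v^*$, where $\phi_1$ is convex with $\ell$-Lipschitz gradient and $\phi_2$ is closed proper convex. For each integer $k\ge1$, FISTA followed by FISTA-G, started at $0$, finds within $4k$ proximal gradient steps a point $v$ with

$$\operatorname{dist}(0,\partial\phi(v))\le c_0\ell\|v^*\|/k^2.$$

**Lemma 3.2** Let $u=u_\mu(v)$. For all $v'$,

$$0\le q_\mu(v)+b(u,v'-v)-q_\mu(v')\le\mu^{-1}\|v'-v\|_M^2.\tag{3.1}$$

If $\varphi_\mu(v)\ge0$, then $\|u-w^*\|_G\le\|w^*\|_G$ for all $w^*\in\mathcal W^*$.

*Proof* The left inequality follows by using $u$ as a trial point for $q_\mu(v')$. Strong convexity gives

$$\theta(w)+b(w,v)+\frac\mu2\|w\|_G^2\ge q_\mu(v)+\frac\mu2\|w-u\|_G^2.\tag{3.2}$$

By (2.2) and $M\preceq G$,

$$b(w-u,v'-v)\ge-\frac\mu2\|w-u\|_G^2-\frac1\mu\|v'-v\|_M^2 .$$

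Adding $b(w,v'-v)$ to (3.2) and minimizing over $w$ proves the right inequality. For the last claim, take $w=w^*$ in (3.2), subtract $\theta(v)$, and use $\Delta(w^*,v)\le0$. ∎

In particular, the concave function $q_\mu$ has derivative $b(u,\cdot)$ at $v$, and its gradient in the $M$-inner product is $(2/\mu)$-Lipschitz.

**Lemma 3.3** Let $E$ be a Euclidean space of dimension $Q+1$, with $Q\ge1$. One can choose nonempty compact convex sets

$$\Omega_1\supseteq\dots\supseteq\Omega_{Q+1}=\{\omega^*\},\qquad \|\omega^*\|=\sqrt2,$$

where $\Omega_{k+1}$ is chosen after an arbitrary point $\omega_k\in\Omega_k$ is given, so that the following holds. For any signs $\gamma_k\in\{\pm1\}$ there is $\nu\in E$ with $\|\nu\|\le3Q$ and $\langle\nu,\omega_k\rangle=\gamma_k$ for $1\le k\le Q$.

*Proof* Fix a unit vector $d_0$ and put $\tau=Q^{-1/2}$. Given orthonormal vectors $d_0,\dots,d_{k-1}$, let

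$$\Omega_k=\{\omega:\ \|\omega\|\le\sqrt2,\ \langle d_0,\omega\rangle=1,\ \langle d_j,\omega\rangle=-\tau\ \text{ for }1\le j<k\}.$$

This set is nonempty because $1+(k-1)\tau^2\le2$. For $k\le Q$, write

$$\omega_k=d_0-\tau\sum_{j=1}^{k-1}d_j+\zeta_kd_k,$$

where $\zeta_k\ge0$ and $d_k$ is a unit vector orthogonal to its predecessors. The construction ends with $\omega^*=d_0-\tau\sum_{j=1}^Qd_j$.

Set $S_{Q+1}=0$ and, for $k=Q,\dots,1$,

$$\nu_k=\frac{\gamma_k-S_{k+1}}{\zeta_k+\tau},\qquad S_k=S_{k+1}+\tau\nu_k .$$

Each $S_k$ is a convex combination of $S_{k+1}$ and $\gamma_k$. Hence $|S_k|\le1$ and $|\nu_k|\le2/\tau$. The vector $\nu=S_1d_0+\sum_{k=1}^Q\nu_kd_k$ satisfies $\|\nu\|^2\le1+4Q^2$ and $\langle\nu,\omega^*\rangle=0$. Finally,

$$\langle\nu,\omega_k-\omega^*\rangle=(\zeta_k+\tau)\nu_k+S_{k+1}=\gamma_k.\qquad∎$$

Next, fix a unit vector $e\in\mathbb R^n$ and a subspace $E\subseteq e^\perp$ of dimension $Q+1$. Fix also points $o,\bar o\in\mathbb R^n$ and numbers $\rho>0$, $c\ge0$. For a compact, possibly empty, set $Z\subset E$ define

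$$\Theta_Z=-c\langle e,\cdot\rangle+\iota_{\operatorname{conv}(\{o\}\cup(\bar o+\rho Z))}.$$

A *request* consists of an index $i\in\{1,2\}$ and a closed proper convex function $\psi$. A correct answer for a pair $(F_1,F_2)$ is the value $\inf(F_i+\psi)$ together with one minimizer, if that value is finite.

**Lemma 3.4** Any $Q$ adaptively chosen requests can be answered so that all answers are correct for both

- the *separated pair* $(\Theta_{Z_1},\Theta_{Z_2})$, and
- the *touching pair* $(\Theta_{Z_1\cup\{\omega^*\}},\Theta_{Z_2\cup\{\omega^*\}})$.

Here $Z_1,Z_2\subset E$ are finite, $\omega^*\in E$ has norm $\sqrt2$, and some $\nu\in E$ with $\|\nu\|\le3Q$ satisfies $\langle\nu,\cdot\rangle=1$ on $Z_1$ and $\langle\nu,\cdot\rangle=-1$ on $Z_2$.

*Proof* Start with $Z_1=Z_2=\emptyset$ and use the sets of Lemma 3.3. Answer the $k$-th request $(i,\psi)$ by minimizing $\Theta_{Z_i\cup\Omega_k}+\psi$. If the value is finite, it is attained by compactness. Since $\Omega_k$ is convex, the reported minimizer lies in $\operatorname{dom}\Theta_{Z_i\cup\{\omega_k\}}$ for some $\omega_k\in\Omega_k$. If the value is infinite, take any $\omega_k\in\Omega_k$. Add $\omega_k$ to $Z_i$.

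All later points, and $\omega^*$, lie in $\Omega_k$. So both final versions of $F_i$ majorize the function just used, and agree with it at the reported point. The answer is therefore correct for both. Lemma 3.3 supplies $\nu$. ∎

### 3.1 The lower bound

For square $A$ and $j\le n$, put

$$\kappa_j=\left(\frac{\max\{\sigma_j(A^THA),\ \sigma_j(H^{-1})\}}{\sigma_{\min}(M)}\right)^{1/2}.$$

These numbers are nonincreasing in $j$ and at most $\kappa$.

**Theorem 3.1** Let $A$ be invertible with $\|A\|\le1$, let $H\succ0$, and let $n\ge N+4$. Consider a method that makes at most $N$ queries and outputs $w$. Put $Q=N+2$.

i) Some polyhedral problem in $\mathcal P(D)$ has $\operatorname{Gap}(w)\ge2D^2/(9Q)$.

ii) If the method is $\Gamma$-stable, there is a polyhedral problem in $\mathcal P(D)$ on which every $w'$ with $\|w'-w\|_M\le D/12$ satisfies

$$\operatorname{Gap}(w')\ge\frac{\chi D^2}{288},\qquad \operatorname{Res}(w')\ge\frac{\chi D}{1000},\qquad\text{where }\ \chi=\min\Big\{1,\frac{\kappa_{N+4}}{\Gamma Q}\Big\}.$$

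*Proof* **Two embeddings.** Use the coordinates

$$s=H^{1/2}Ax,\qquad t=H^{1/2}y,\qquad \pi=H^{-1/2}\lambda .$$

Then $\|w\|_M^2=\|s\|^2+\|t\|^2+\|\pi\|^2$ and $\langle\lambda,Ax-y\rangle=\langle\pi,s-t\rangle$.

Let $(F_1,F_2)$ be a pair from Lemma 3.4. Call $(p,r)$ *optimal* if $-r\in\partial F_1(p)$ and $r\in\partial F_2(p)$. The pair yields a polyhedral problem (1.1) in two ways.

- In the *primal embedding*, $f(x)=F_1(s)$ and $g(y)=F_2(t)$. We identify $(p,r)$ with $(s,t,\pi)=(p,p,r)$ and put $p(w)=s$.
- In the *dual embedding*, $f(x)=F_1^*(-s)$ and $g(y)=F_2^*(t)$. We identify $(p,r)$ with $(s,t,\pi)=(r,r,p)$ and put $p(w)=\pi$.

In both cases an optimal $(p,r)$ corresponds to a point of $\mathcal W^*$.

In the primal embedding a query is a request. In the dual embedding, Fenchel duality gives

$$\min_s\{F_1^*(-s)+\psi(s)\}=-\min_p\{F_1(p)+\psi^*(p)\}.$$

The left minimizer is $\nabla\psi^*(p)$ for any right minimizer $p$. Queries to $g$ are handled in the same way, with $\psi^*(-\,\cdot)$ in place of $\psi^*$. Thus one request determines the answer to each query.

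We answer the method by Lemma 3.4, padding its queries to exactly $N$. It then has the same output $w$ on the separated and the touching problem. We spend the last two requests on the values $F_1^D(p(w))$ and $F_2^D(p(w))$, where

$$F_i^D(p)=\min_{p'}\{F_i(p')+D\|p-p'\|\}.$$

**Two estimates.** Suppose the embedded problem has a solution of $M$-norm at most $D$, corresponding to $(p^*,r^*)$. We claim that every point $w'$, with coordinates $(s,t,\pi)$ and $p=p(w')$, satisfies

$$\operatorname{Gap}(w')\ge F_1^D(p)+F_2^D(p)-F_1(p^*)-F_2(p^*).\tag{3.3}$$

In the primal embedding, use the test points $(p^*,p^*,\pi')$ with $\|\pi'\|\le D$. They give the bound $F_1(s)+F_2(t)+D\|s-t\|-F_1(p^*)-F_2(p^*)$, which implies (3.3).

In the dual embedding, use $(s',t',p^*)$ with $\|s'\|,\|t'\|\le D$. The Fenchel–Young inequality gives $L(s,t,p^*)\ge-F_1(p^*)-F_2(p^*)$. The supremum of $-L(s',t',\pi)$ is $F_1^D(\pi)+F_2^D(\pi)$, because $F_i^D$ is the conjugate of $F_i^*+\iota_{\{\|\cdot\|\le D\}}$. This proves (3.3).

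We also claim that there are points $p_i$ and subgradients $r_i\in\partial F_i(p_i)$ with

$$\|p-p_1\|+\|p-p_2\|+\|r_1+r_2\|\le\sqrt{11}\,\operatorname{Res}(w').\tag{3.4}$$

Let $\tilde s,\tilde t$ come from the predictor (2.1) at $w'$, and put $\pi_1=\pi+\tilde s-t$ and $\pi_2=\pi+s-\tilde t$. The optimality conditions of (2.1) allow the choice

$$(p_1,r_1,p_2,r_2)=\begin{cases}(\tilde s,-\pi_1,\tilde t,\pi_2)&\text{in the primal embedding},\\ (\pi_1,-\tilde s,\pi_2,\tilde t)&\text{in the dual embedding}.\end{cases}$$

The squares of $\|s-\tilde s\|$, $\|t-\tilde t\|$, $\|\tilde s-\tilde t\|$ sum to $\operatorname{Res}(w')^2$. By the triangle inequality, the left side of (3.4) is at most the sum of these three norms with weights $(3,1,1)$ or $(1,1,3)$, respectively. This proves (3.4).

**Choice of $e$ and $E$.** Put $\alpha=\sigma_{\min}(M)$ and $\beta=\alpha\kappa_{N+4}^2$. Since $A$ is invertible and $\|A\|\le1$, we have $\sigma_{\min}(A^THA)\le\sigma_{\min}(H)$. So $\alpha$ is an eigenvalue of $A^THA$ or of $H^{-1}$. Use the primal embedding in the first case and the dual embedding otherwise. Let $e$ be a left singular vector of $H^{1/2}A$, respectively $H^{-1/2}$, for the singular value $\sqrt\alpha$. Then

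$$|\langle e,p(v)\rangle|\le\sqrt\alpha\,\|v\|\qquad\text{for all }v.\tag{3.5}$$

Let $E_0$ be the span of the first $N+4$ left singular vectors of $H^{1/2}A$ if $\beta=\sigma_{N+4}(A^THA)$, and of $H^{-1/2}$ otherwise. For $z\in E_0$, consider the point with coordinates $(z,z,0)$ in the first case and $(0,0,z)$ in the second. Its Euclidean norm in the original variables is at most $\sqrt{2/\beta}\,\|z\|$, where the first case uses $\|y\|=\|Ax\|\le\|x\|$. Under the chosen embedding, one of the following therefore holds.

(a) For all $z\in E_0$, the point identified with $(p,r)=(0,z)$ has Euclidean norm at most $\sqrt{2/\beta}\,\|z\|$.

(b) For all $z\in E_0$, the same is true of $(p,r)=(z,0)$.

Choose $E\subseteq E_0\cap e^\perp$ of dimension $N+3=Q+1$, and put $a=D/3$.

**Part i).** Take $o=0$, $\bar o=ae$, $\rho=a$ and $0<c\le D$. Both functions of the touching pair attain their minimum $-ca$ at $p^*=a(e+\omega^*)$. So $(p^*,0)$ is optimal. The corresponding solution has $M$-norm at most $\sqrt6\,a<D$, so the touching problem belongs to $\mathcal P(D)$.

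For the separated pair, $F_1=-c\langle\nu,\cdot\rangle$ and $F_2=c\langle\nu,\cdot\rangle$ on their domains, as one checks at the vertices. So $(0,c\nu)$ is optimal for that pair.

Now let $c=D/(3Q)$. Since $c\|\nu\|\le D$, the separated pair satisfies $F_1^D+F_2^D\ge0$ everywhere. By the last two requests, this sum at $p(w)$ is the same for the touching pair. On the touching problem, (3.3) gives $\operatorname{Gap}(w)\ge2ca=2D^2/(9Q)$.

**Part ii), case (a).** Use the same family with $c=\chi D/51$. Apply stability to the separated problem, at the solution $w^*$ corresponding to $(0,c\nu)$. Since $p(w^*)=0$, (3.5) gives

$$|\langle e,p(w)\rangle|\le\sqrt\alpha\,\Gamma\|w^*\|\le\frac{3\sqrt2\,\Gamma Qc}{\kappa_{N+4}}\le\frac a4 .$$

Hence $p=p(w')$ satisfies $\langle e,p\rangle\le a/2$ whenever $\|w'-w\|_M\le D/12$.

We evaluate $w'$ on the touching problem. Since $c\le D$, we have $F_i^D\ge-c\langle e,\cdot\rangle$. Thus (3.3) yields $\operatorname{Gap}(w')\ge ca=\chi D^2/153$.

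Next take $p_i,r_i$ from (3.4). If $\langle e,p_i\rangle=a$ for some $i$, then $\|p-p_i\|\ge a/2$. Otherwise $\langle e,p_i\rangle<a$ for both $i$, and a short step from $p_i$ along $e+\omega^*$ stays in $\operatorname{dom}F_i$. This gives $\langle r_i,e+\omega^*\rangle\le-c$, so $\|r_1+r_2\|\ge2c/\sqrt3$. In either event, the left side of (3.4) is at least $\chi D/288$.

**Part ii), case (b).** Take $o=ae$, $\bar o=0$, $c=0$ and $\rho=a\kappa_{N+4}/(8\Gamma)$. The two pairs now exchange roles. The point $(ae,0)$ is optimal for the separated pair, so the separated problem belongs to $\mathcal P(D)$.

The point $(\rho\omega^*,0)$ is optimal for the touching pair. The corresponding $w^*$ satisfies $\langle e,p(w^*)\rangle=0$ and $\|w^*\|\le2\rho/\sqrt\beta$. Stability and (3.5) give

$$|\langle e,p(w)\rangle|\le\frac{2\Gamma\rho}{\kappa_{N+4}}=\frac a4 .$$

So again $p=p(w')$ satisfies $\langle e,p\rangle\le a/2$.

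For the separated pair, take any $p_1\in\operatorname{dom}F_1$ and $p_2\in\operatorname{dom}F_2$. Checking the vertices shows that

$$\langle\nu,p_1\rangle=\rho\big(1-\langle e,p_1\rangle/a\big),\qquad\langle\nu,p_2\rangle\le0 .$$

If $\|p-p_1\|<a/4$, then $\langle\nu,p_1-p_2\rangle\ge\rho/4$, so $\|p_1-p_2\|\ge\rho/(12Q)$. Consequently,

$$\|p-p_1\|+\|p-p_2\|\ge\min\Big\{\frac a4,\frac{\rho}{12Q}\Big\}\ge\frac{\chi D}{288}.$$

Here $F_i^D=D\operatorname{dist}(\cdot,\operatorname{dom}F_i)$, so (3.3) gives $\operatorname{Gap}(w')\ge\chi D^2/288$. The left side of (3.4) is again at least $\chi D/288$.

In both cases the residual bound follows from $288\sqrt{11}<1000$. ∎

**Remark 3.1** Part ii) covers a whole neighbourhood of the output. The bound is therefore not caused by a corrected iterate lying slightly outside $\operatorname{dom}\theta$. It also covers any predictor within $M$-distance $D/12$ of a stable iterate. It says nothing about more distant trial points, which need not be stable.

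### 3.2 Algorithm 2.1's complexity

**Theorem 3.2** Let $A$ have full column rank, $H\succ0$, $\Gamma\ge1$ and $0<\varepsilon\le D^2$. Algorithm 2.1 is $\Gamma$-stable and makes at most $C(1+\kappa/\Gamma)D^2/\varepsilon$ queries, where $C$ is an absolute constant. On $\mathcal P(D)$ its output has gap at most $\varepsilon$.

*Proof* By Step 3 and Lemma 3.2, the output $w$ satisfies $\|w-w^*\|_G\le\|w^*\|_G$ for every solution of every problem. Stability follows from (2.3).

Stage $j$ uses $O(2^{j/2})$ queries, and every stage that is reached has $2^j\le2K^2/\eta^2$. The total is $O(K/\eta)$, as claimed.

For the accuracy, fix a solution with $\|w^*\|_M\le D$. Let $v_\mu$ maximize $\hat\varphi_\mu$, with value $V(\mu)$. For $u\in\operatorname{dom}\theta$ put

$$\Phi(u)=\max_{v'}\Big\{\Delta(u,v')-\frac\eta2\|v'\|_M^2\Big\}.$$

The definitions and (2.2) give

$$\Phi(u)\ge-\frac\delta2,\qquad\operatorname{Gap}(u)\le\Phi(u)+2\delta,\qquad V(\mu)\le\Phi(u)+\frac\mu2\|u\|_G^2.\tag{3.6}$$

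For $v\in\operatorname{dom}\theta$ and $u=u_\mu(v)$, consider

$$v'\longmapsto\Delta(u,v')+\frac\mu2\|u\|_G^2-\frac\eta2\|v'\|_M^2.\tag{3.7}$$

This function is $\eta$-strongly concave in the $M$-norm. It arises from $\hat\varphi_\mu$ by linearizing $q_\mu$ at $v$, so it has the same value and supergradients at $v$.

First take $v=v_\mu$. Then $v_\mu$ maximizes (3.7), so $V(\mu)=\Phi(u)+\frac\mu2\|u\|_G^2$. Comparison with $v'=w^*$ gives

$$V(\mu)\ge-\frac\delta2+\frac\eta2\|v_\mu-w^*\|_M^2 .$$

Moreover, (3.6) gives $V(2\mu)\le\Phi(u)+\mu\|u\|_G^2=2V(\mu)-\Phi(u)$. These two inequalities imply

$$\eta\|v_\mu\|_M^2\le4(V(\mu)+\delta),\qquad V(2\mu)+\delta\le2(V(\mu)+\delta).\tag{3.8}$$

Next take $\mu=\mu_j$ and $v=v^j$, and write $V_j=V(\mu_j)$ and $\hat\varphi_j=\hat\varphi_{\mu_j}(v^j)$. By Lemma 3.1 and the choice of $k$, the function (3.7) has a supergradient at $v^j$ of norm at most $\frac\eta4\|v_{\mu_j}\|_M$ in the $M$-inner product. Its maximum therefore exceeds $\hat\varphi_j$ by at most $\frac\eta{32}\|v_{\mu_j}\|_M^2$. With (3.6) and (3.8) we obtain

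$$V_j\le\Phi(u)+\frac{\mu_j}2\|u\|_G^2\le\hat\varphi_j+\frac{V_j+\delta}8,\tag{3.9}$$

and hence

$$\frac78(V_j+\delta)\le\hat\varphi_j+\delta\le V_j+\delta.\tag{3.10}$$

Since $\Phi(w^*)\le0$, (3.6) and (2.3) give $V_j\le\frac12\mu_jK^2D^2$. This is at most $\delta/2$ once $\mu_j\le\eta/K^2$, so the algorithm reaches Step 3. At that stage $\hat\varphi_j\le2\delta$, and (3.10) gives $V_j\le3\delta$.

Suppose $j\ge1$. The previous test failed, so $V_{j-1}+\delta>3\delta$. By (3.8) and (3.10), $\hat\varphi_j+\delta>\frac{21}{16}\delta$. Thus $\varphi_{\mu_j}(v^j)\ge\hat\varphi_j>0$, and the output is $u=u_{\mu_j}(v^j)$. By (3.9) and (3.6), $\operatorname{Gap}(u)\le5\delta$.

Suppose $j=0$, so that $\mu=1/\eta$ and $v=u_\mu(0)$. We have $q_\mu(0)=\theta(v)+\frac\mu2\|v\|_G^2$ and $b(v,v)=0$. Applying (3.1) with base point $0$, and using $\eta\le1/14$, we get

$$3\delta\ge V_0\ge\hat\varphi_\mu(v)\ge\Big(\frac1{2\eta}-\frac{3\eta}2\Big)\|v\|_M^2\ge3\eta\|v\|_M^2 .$$

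So $\varphi_\mu(v)\ge0$ and $\|v\|_M\le D$, and the output is $u=u_\mu(v)$. For $v'\in\operatorname{dom}\theta$ with $\|v'\|_M\le2D$, (3.1) gives

$$\Delta(u,v')\le\varphi_\mu(v')+\eta\|v'-v\|_M^2\le(V_0+2\delta)+9\delta\le14\delta=\varepsilon.\qquad∎$$

**Theorem 3.3** Let $A$ be invertible with $\|A\|\le1$, and let $H\succ0$, $\Gamma\ge1$ and $0<\varepsilon\le D^2/1200$. Put $X=(1+\kappa/\Gamma)D^2/\varepsilon$, and suppose that $n\ge X$ and $\kappa_{\lfloor X\rfloor}=\kappa$. Then the least number of queries with which a $\Gamma$-stable method guarantees gap at most $\varepsilon$ on $\mathcal P(D)$ lies between $X/600$ and $CX$.

The condition $\kappa_{\lfloor X\rfloor}=\kappa$ holds whenever $H=hI$ and either $h\le1$ or $A=I$.

*Proof* The upper bound is Theorem 3.2. Suppose a $\Gamma$-stable method uses $N<X/600$ queries. Since $X\ge1200$, we have $N+4\le\lfloor X\rfloor$ and $Q=N+2<X/300$. By Theorem 3.1, its worst-case gap is at least

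$$\frac{D^2}{288}\max\Big\{\chi,\frac{64}Q\Big\}\ge\frac{D^2}{300}\Big(\chi+\frac1Q\Big)\ge\frac{D^2}{300}\min\Big\{1,\frac{1+\kappa/\Gamma}{Q}\Big\}>\varepsilon .$$

For the last claim, if $h\le1$ then $H^{-1}=\sigma_{\max}(M)I$. If $h\ge1$ and $A=I$, then $A^THA=\sigma_{\max}(M)I$. ∎

## 4 Two Examples

**Units of the objective.** Let $A=I$ and $H=hI$, as in the experiments of [1]. Then $\kappa=\max\{h,1/h\}$. Multiplying $f$ and $g$ by $h$ maps the class for $H=I$ onto the class for $H=hI$, and multiplies both $D^2$ and the gap by $h$. An unrestricted method absorbs this change by rescaling its penalty. A $1$-stable method loses the factor $\kappa$, even when it knows $h$.

**Conditioning of the constraint.** Let $H=I$ and let $A$ be any invertible matrix with $\|A\|=1$. Then $\kappa=\operatorname{cond}(A)$, so one small singular value is enough to cause the loss. A Euclidean ergodic estimate $\Delta(\bar w,v)=O(\|v\|^2/N)$, as in [5], gives only $O(\kappa^2D^2/\varepsilon)$ queries for this class. Algorithm 2.1 reduces $\kappa^2$ to $\kappa$, and Theorem 3.3 excludes any further reduction.

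**Table 1** Optimal number of queries, up to absolute constants, under the assumptions of Theorem 3.3

| Setting | $\Gamma\ge\kappa$ | $\Gamma=1$ |
|---|---|---|
| $A=I$, $H=hI$ | $D^2/\varepsilon$ | $\max\{h,1/h\}\,D^2/\varepsilon$ |
| $\lVert A\rVert=1$, $H=I$ | $D^2/\varepsilon$ | $\operatorname{cond}(A)\,D^2/\varepsilon$ |

## 5 Conclusion

Regularization matrices in the proximal step cannot replace the right metric in the direction step. Under the assumptions of Theorem 3.3, and for $1\le\Gamma\le\kappa$, the stability factor times the least possible slowdown is of order $\kappa$.

Some questions remain open. The lower bound concerns deterministic methods in dimension at least $N+4$. We have not shown that the residual bound is sharp, or that the gap bound is sharp when $\kappa_{N+4}$ is much smaller than $\kappa$. Algorithm 2.1 uses function values and unrestricted trial points, and we do not know whether some choice of matrices in [1] attains the same complexity.
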